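# Certified Lower Bounds for Autoconvolutions without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Pilanci (2026) used a semidefinite relaxation to prove $\|f*f\|_\infty\ge 1.2937\,(\int f)^2$ for *nonnegative* $f$ supported in $[-1/4,1/4]$. We remove the sign hypothesis and raise the constant: the inequality holds with $1.302$ for every *real-valued* integrable $f$ with this support. The proof writes $(\int f)^2$ as an alternating series in the moduli of Fourier coefficients of $f*f$, and bounds that series by five explicit dual certificates that can be checked with a calculator. The lower bound for the first autocorrelation constant $C_{6.2}$ rises from $1.2937$ to $1.302$. For its signed counterpart $C_{6.4}$, the best earlier lower bound we know of is $1.072$.

## 1. Introduction

How flat can the autoconvolution of a function on an interval be? For nonnegative functions this question governs the size of generalized Sidon sets (Cilleruelo et al., 2010). Lower bounds have come from Fourier analysis (Green, 2001; Yu, 2007; Martin & O'Bryant, 2009; Matolcsi & Vinuesa, 2010), from an exhaustive search over mass distributions (Cloninger & Steinerberger, 2017), and most recently from a semidefinite program found with the help of language-model agents (Kim & Pilanci, 2026).

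The strongest of these arguments depend on positivity. In the program of Kim and Pilanci, $f\ge0$ justifies the coefficient envelopes, both Toeplitz constraints, and the estimate $\|f*f\|_2^2\le\|f*f\|_\infty(\int f)^2$. None of these steps is available once $f$ changes sign. The signed question was raised by Matolcsi & Vinuesa (2010) and has become a benchmark for automated search (Georgiev et al., 2025), but that work produces examples and hence only upper bounds.

We show that positivity is not needed. Every real $f\in L^1(\mathbb R)$ supported in $[-1/4,1/4]$ satisfies
$$
\|f*f\|_\infty\ \ge\ 1.302\Big(\int f\Big)^2. \tag{1}
$$
This strengthens the autoconvolution theorem of Kim and Pilanci in both hypothesis and conclusion. We do not address their second result, on the Erdős minimum overlap problem.

Several ingredients have precedents. That $|\widehat{f*f}|$ is the Fourier transform of the autocorrelation of $f$ is central to Martin & O'Bryant (2009). Half-integer frequencies appear in Green (2001) and White (2022b). Matolcsi & Vinuesa (2010) treat the first Fourier coefficient separately, normalize its phase by a translation, and suggest separating further coefficients. Covering a parameter range by dual certificates follows White (2022a) and Kim & Pilanci (2026). What we add is an exact alternating identity, together with a way of cancelling its positive terms against their negative neighbours.

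## 2. Preliminaries

### 2.1 Autocorrelation Inequalities

We use the problem numbering of Georgiev et al. (2025). Suprema are essential suprema, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$.

**The first autocorrelation inequality (Problem 6.2).** The constant $C_{6.2}$ is the best constant in
$$
\sup_{|t|\le1/2}(f*f)(t)\ \ge\ C_{6.2}\Big(\int_{-1/4}^{1/4}f\Big)^2,\qquad f:\mathbb R\to[0,\infty).
$$
Kim & Pilanci (2026) prove $C_{6.2}\ge1.2937$ and record the upper bound $1.502862$.

**The third autocorrelation inequality (Problem 6.4).** The constant $C_{6.4}$ is the best constant in
$$
\sup_{|t|\le1/2}|(f*f)(t)|\ \ge\ C_{6.4}\Big(\int f\Big)^2
$$
for real integrable $f$ supported in $[-1/4,1/4]$. The absolute value is inside the supremum. A variant with the absolute value outside is also studied, and our bound does not apply to it.

Restricting a nonnegative function to $[-1/4,1/4]$ can only decrease its autoconvolution, so
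$$
C_{6.4}\le C_{6.2}. \tag{2}
$$
After rescaling, Theorem 1 of White (2022b) gives $\|f*f\|_2^2\ge1.14927\,(\int f)^4$ for real $f$ supported in $[-1/4,1/4]$. Hence $C_{6.4}\ge1.072$. The bounds quoted here serve only for comparison, and our proof uses none of them.

### 2.2 The Relaxed Problem

Let $\mathcal G$ be the set of measurable $G:\mathbb R\to[-1,1]$ with $G(\phi+\pi)=-G(\phi)$. Write $\langle F\rangle=\frac12\int_{-\pi}^{\pi}F(\phi)\,d\phi$. For odd $m\ge1$ put
$$
z_m=\langle Ge^{im\phi}\rangle=\int_{-\pi/2}^{\pi/2}G(\phi)e^{im\phi}\,d\phi,
$$
and define
$$
J(G)=|z_1|-\frac{|z_3|}{3}+\frac{|z_5|}{5}-\frac{|z_7|}{7}+\cdots. \tag{3}
$$
The series converges absolutely, by Bessel's inequality and Cauchy–Schwarz. The relaxed problem is to bound $J$ from above on all of $\mathcal G$.

## 3. Method

### 3.1 Problem Formulation

Suppose $M=\|f*f\|_\infty$ is finite and nonzero. Define $G\in\mathcal G$ by $G(\phi)=M^{-1}(f*f)(\phi/\pi)$ for $|\phi|<\pi/2$. Appendix A proves
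$$
\Big(\int f\Big)^2=\frac{4M}{\pi^2}\,J(G). \tag{4}
$$
This identity is the only property of autoconvolutions that we use. Any bound $J\le c$ on $\mathcal G$ gives $C_{6.4}\ge\pi^2/(4c)$.

### 3.2 Successive Reductions

The negative terms of (3) are concave in $G$ and have linear majorants. The positive terms are convex, and their unknown phases make the problem nonconvex. We handle them in three steps.

**The first two phases.** Translations and reflections preserve $J$. We may therefore assume $z_1\ge0$ and $\arg z_5\in[0,\pi]$. We divide this range into five sectors. On each sector, $|z_5|$ has an accurate linear majorant.

**Cancelling neighbours.** Each positive term with $m\ge9$ is combined with nearly half of each adjacent negative term. This bounds the tail, up to a multiple of $|z_7|$, by $\langle G\,(1+\theta\cos2\phi)H\rangle$, where $\theta\approx0.964$. The function $H$ has frequencies $9,13,17,\dots$, amplitudes $1/m$, and unknown phases. The factor $1+\theta\cos2\phi$ almost vanishes at $\pm\pi/2$. These are the zeros of the leading term $\cos\phi$, where an unknown perturbation would cost the most.

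**Splitting the tail.** We write $H=H_1+H_2$, with $H_1$ small in $L^\infty$ and $H_2$ small in $L^2$. Both estimates hold for every choice of phases.

### 3.3 Certifying Correctness

Let $\phi_j=j\pi/24$, and abbreviate $F(\phi_j)$ to $F_j$ for a trigonometric polynomial $F$. Fix $P(\phi)=1+0.975\cos2\phi$.

A *certificate* for a sector $I\subset[0,\pi]$ is a triple
$$
L=\sum_{m\in\{1,3,5,7\}}\operatorname{Re}(\bar\gamma_me^{im\phi}),\quad
Y=\sum_{m\in\{1,3,5,7\}}\operatorname{Re}(\bar y_me^{im\phi}),\quad
W=1+\sum_{m\in\{2,6\}}\operatorname{Re}(\bar w_me^{im\phi})
$$
with the following properties:

- **(C1)** $\gamma_1=1.003$, $|\gamma_3|\le0.3413$ and $|\gamma_7|\le0.1013$.
- **(C2)** $\operatorname{Re}(\bar\gamma_5e^{i\Theta})\ge0.2139$ for every $\Theta\in I$.
- **(C3)** $W_j>0$ for every $j$.

Its *value* is $S=\sum_{j=-11}^{12}\Phi_j$, where
$$
\Phi_j=\max\left\{L_j+\frac{0.15\,(P_j-Y_j)^2}{W_j},\ \ -L_j+0.2081\,P_j+\frac{0.15\,(P_j+Y_j)^2}{W_j}\right\}. \tag{5}
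$$
Appendix B shows that every $G\in\mathcal G$ with $z_1\ge0$ and $\arg z_5\in I$ satisfies
$$
J(G)\ \le\ \frac{\pi}{24}\,S+0.053. \tag{6}
$$
The passage to finitely many nodes uses an exact nonnegative partition of unity, so (6) needs no further discretization or truncation estimate.

## 4. Results

### 4.1 The Certificates

Table 1 lists five certificates whose sectors cover $[0,\pi]$. An entry $a+bi$ at frequency $m$ contributes $a\cos m\phi+b\sin m\phi$. Appendix C verifies (C1)–(C3) and the last row.

**Table 1.** Certificates. In every column $\gamma_1=1.003$.

| | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $I$ | $[0^\circ,15^\circ]$ | $[15^\circ,60^\circ]$ | $[60^\circ,120^\circ]$ | $[120^\circ,165^\circ]$ | $[165^\circ,180^\circ]$ |
| $\gamma_3$ | $.341$ | $.334+.07i$ | $.29+.14i$ | $.21+.08i$ | $.19$ |
| $\gamma_5$ | $.222$ | $.184+.141i$ | $.247i$ | $-.184+.141i$ | $-.222$ |
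| $\gamma_7$ | $.101$ | $.088+.05i$ | $.101i$ | $-.08+.062i$ | $-.101$ |
| $y_1$ | $1.615$ | $1.613+.009i$ | $1.535-.06i$ | $1.645-.06i$ | $1.65$ |
| $y_3$ | $.335$ | $.345+.038i$ | $.375+.057i$ | $.42+.02i$ | $.42$ |
| $y_5$ | $.03$ | $.033+.049i$ | $-.055+.2i$ | $-.15+.04i$ | $-.145$ |
| $y_7$ | $.03$ | $.037-.009i$ | $-.015+.01i$ | $.07-.075i$ | $.07$ |
| $w_2$ | $.85$ | $.85+.1i$ | $.65+.15i$ | $.55$ | $.55$ |
| $w_6$ | $-.25$ | $-.22-.16i$ | $-.05-.2i$ | $.3-.15i$ | $.3$ |
| $S\le$ | $14.070$ | $14.043$ | $13.993$ | $14.022$ | $14.003$ |

### 4.2 Improved Bounds

**Theorem 4.1.** *Every $G\in\mathcal G$ satisfies $J(G)<1.895$. Consequently (1) holds for every real integrable $f$ supported in $[-1/4,1/4]$, and*
$$
1.302\ \le\ C_{6.4}\ \le\ C_{6.2}.
$$

*Proof.* By Lemma B.1 we may assume that $z_1\ge0$ and that $\arg z_5$ lies in one of the five sectors. Theorem B.5 and Table 1 give
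$$
J(G)\le\frac{\pi}{24}\cdot14.07+0.053<1.8418+0.053<1.895.
$$
Inequality (1) is trivial if $\int f=0$ or if $f*f$ is unbounded. Otherwise $0<M<\infty$, and (4) applies. Since $\pi^2/(4\cdot1.895)=1.30205\ldots$, we obtain (1). The last assertion follows from (2). ∎

**Table 2.** Lower bounds for the two constants.

| $C_{6.2}$ (nonnegative $f$) | $C_{6.4}$ (real $f$) |
|---|---|
| 1.262 (Martin & O'Bryant, 2009) | 1 (trivial) |
| 1.2748 (Matolcsi & Vinuesa, 2010) | 1.072 (from White, 2022b) |
| 1.28 (Cloninger & Steinerberger, 2017) | |
| 1.2937 (Kim & Pilanci, 2026) | |
| **1.302 (Theorem 4.1)** | **1.302 (Theorem 4.1)** |

Numerical searches work with finite sequences. For these the theorem takes the following form.

**Corollary 4.2.** *If $p$ is a real polynomial of degree less than $n$, then some coefficient of $p^2$ has absolute value at least $0.651\,p(1)^2/n$.*

*Proof.* Divide $[-1/4,1/4]$ into $n$ equal intervals, and let $f$ take the coefficients of $p$ as its successive values. Then $\int f=p(1)/(2n)$. The function $f*f$ is piecewise linear, and its values at the interior breakpoints are the coefficients of $p^2$ divided by $2n$. Apply (1). ∎

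## 5. Conclusion

A single identity, combined with the constraint $|f*f|\le M$, gives a larger constant than the earlier arguments obtained with positivity. In particular, cancellation cannot bring $\|f*f\|_\infty/(\int f)^2$ below $1.302$.

The relaxation has a ceiling. For $G=\operatorname{sgn}\cos\phi$ we have $|z_m|=2/m$, so $J(G)=1.8319\ldots$ is twice Catalan's constant. A bound on $J$ over $\mathcal G$ therefore cannot prove more than $1.3469$. We do not know whether this square wave maximizes $J$. Passing that value would require further consequences of $|\widehat{f*f}|$ being band-limited, or other properties of autoconvolutions.

## Appendix A. Derivation of the Alternating Identity

**Proposition A.1.** *Let $f$ be real, integrable and supported in $[-1/4,1/4]$, with $0<M=\|f*f\|_\infty<\infty$. Then (4) holds.*

*Proof.* Put $g=f*f$ and $r(x)=\int f(t)f(t+x)\,dt$. Both functions are integrable and supported in $[-1/2,1/2]$. Since $f$ is real,
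$$
\hat r=|\hat f|^2=|\hat g|,
$$
and this function is even. The function $g$ is bounded, so $\hat g\in L^2$ and hence $r\in L^2$.

The functions $e^{i\pi mx}$, with $m$ an odd integer, form an orthonormal basis of $L^2[-1/2,1/2]$. The constant function $1$ has coefficients $2\sin(\pi m/2)/(\pi m)$ in this basis. Parseval's identity gives
$$
\Big(\int f\Big)^2=\int_{-1/2}^{1/2}r=\frac4\pi\sum_{m\ge1\text{ odd}}\frac{\sin(\pi m/2)}{m}\,|\hat g(m/2)|.
$$
Finally, the substitution $\phi=\pi x$ gives $|\hat g(m/2)|=M|z_m|/\pi$. ∎

## Appendix B. Derivation of the Certified Bound

### B.1 Reduction and Normalization

**Lemma B.1 (Phase normalization).** *In bounding $J$ on $\mathcal G$, we may assume that $z_1\ge0$ and $z_5=|z_5|e^{i\Theta}$ with $\Theta\in[0,\pi]$.*

*Proof.* The translate $G(\phi+s)$ lies in $\mathcal G$ and has coefficients $e^{-ims}z_m$. Choose $s$ so that the first coefficient is nonnegative. The reflection $G(-\phi)$ lies in $\mathcal G$ and has coefficients $\bar z_m$. Apply it if the fifth coefficient has negative imaginary part. Neither operation changes any $|z_m|$. ∎

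### B.2 The High Frequencies

Let $\Lambda=\{9,13,17,\dots\}$. For $m\in\Lambda$ write $z_m=|z_m|e^{i\vartheta_m}$, and set
$$
e_m(\phi)=\cos(m\phi-\vartheta_m),\qquad H=\sum_{m\in\Lambda}\frac{e_m}{m}.
$$
The series converges in $L^2[-\pi,\pi]$.

**Lemma B.2 (Cancelling neighbours).** *If $0\le\theta\le117/121$, then*
$$
J(G)\le|z_1|-\frac{|z_3|}3+\frac{|z_5|}5-\Big(\frac17-\frac\theta{18}\Big)|z_7|+\big\langle G\,(1+\theta\cos2\phi)H\big\rangle. \tag{7}
$$

*Proof.* We have $\langle Ge_m\rangle=|z_m|$ and
$$
2\cos2\phi\;e_m(\phi)=\cos((m-2)\phi-\vartheta_m)+\cos((m+2)\phi-\vartheta_m).
$$
It follows that
$$
\big\langle G\,(1+\theta\cos2\phi)H\big\rangle\ge\sum_{m\in\Lambda}\frac1m\Big(|z_m|-\frac\theta2|z_{m-2}|-\frac\theta2|z_{m+2}|\Big).
$$
On the right, $|z_7|$ has coefficient $-\theta/18$. For $n=11,15,\dots$, the coefficient of $|z_n|$ is $-\theta n/(n^2-4)$. This is at least $-1/n$, because $\theta\le1-4/n^2$. Comparing with (3) proves (7). ∎

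**Lemma B.3 (Splitting the tail).** *Write $H=H_1+H_2$, where*
$$
H_1=\sum_{m\in\{9,13,17\}}\Big(\frac1m-\frac1{21}\Big)e_m,\qquad H_2=\sum_{m\in\Lambda}\frac{e_m}{\max(m,21)}.
$$

1. *The coefficients of $H_1$ sum to less than $0.10405$. In particular $2|H_1|\le0.2081$.*
2. *If $V-1$ is a trigonometric polynomial with frequencies only $\pm2,\pm6$, then $\langle VH_2^2\rangle\le\frac\pi2\cdot0.01994$.*

*Proof.* The sum in (1) is $\frac19+\frac1{13}+\frac1{17}-\frac17=0.10400\ldots$.

For (2), every frequency of $H_2^2$ is, up to sign, a difference or a sum of two elements of $\Lambda$. The differences are multiples of $4$, and the sums are at least $18$. So $H_2^2$ is orthogonal to $V-1$. Using $m^{-2}<\frac14\big(\frac1{m-2}-\frac1{m+2}\big)$ for $m\ge25$, we get
$$
\langle VH_2^2\rangle=\langle H_2^2\rangle=\frac\pi2\Big(\frac4{441}+\sum_{m\in\Lambda,\ m\ge25}\frac1{m^2}\Big)\le\frac\pi2\Big(\frac4{441}+\frac1{92}\Big)<\frac\pi2\cdot0.01994.\qquad∎
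$$

### B.3 A Nonnegative Partition of Unity

We use the classical Fejér–Korovkin kernel. With $\alpha=\pi/42$, let
$$
K(\phi)=\frac1{21}\Big|\sum_{k=1}^{41}\sin(k\alpha)e^{ik\phi}\Big|^2=\sum_{|m|\le40}\rho_{|m|}e^{im\phi}.
$$
Summing $2\sin(k\alpha)\sin((k+m)\alpha)=\cos m\alpha-\cos((2k+m)\alpha)$ over $0\le k\le41-m$ gives
$$
\rho_m=\Big(1-\frac m{42}\Big)\cos m\alpha+\frac{\cot\alpha\,\sin m\alpha}{42}.
$$
Thus $\rho_0=1$, and $|\rho_m|\le1$ because $K\ge0$. To five decimals,
$$
\rho_1=0.99720,\quad\rho_2=0.98910,\quad\rho_3=0.97599,\quad\rho_5=0.93613,\quad\rho_7=0.88055. \tag{8}
$$
For $-11\le j\le36$ put $\kappa_j(\phi)=\frac1{48}K(\phi-\phi_j)\ge0$. Then $\langle\kappa_j\rangle=\pi/48$.

**Lemma B.4 (Exact reproduction).** *If $F=\sum_{|m|\le7}c_me^{im\phi}$, then*
$$
\widetilde F:=\sum_{j=-11}^{36}F_j\,\kappa_j=\sum_{|m|\le7}\rho_{|m|}c_me^{im\phi}.
$$

*Proof.* The average $\frac1{48}\sum_je^{i(m-k)\phi_j}$ equals $1$ if $48$ divides $m-k$, and $0$ otherwise. For $|m|\le7$ and $|k|\le40$, divisibility forces $m=k$. ∎

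### B.4 Validity of the Certificates

**Theorem B.5 (Certified bound).** *Let $(L,Y,W)$ be a certificate for $I$, with value $S$. If $G\in\mathcal G$ has $z_1\ge0$ and $z_5=|z_5|e^{i\Theta}$ with $\Theta\in I$, then (6) holds.*

*Proof.* Set $\theta=0.975\rho_2$. Then $\theta<0.9644<117/121$, and $\widetilde P=1+\theta\cos2\phi$.

*Low frequencies.* Lemma B.4, (C1) and (C2) give
$$
\langle G\widetilde L\rangle=\sum_m\rho_m\operatorname{Re}(\bar\gamma_mz_m)\ge1.003\rho_1|z_1|-0.3413\rho_3|z_3|+0.2139\rho_5|z_5|-0.1013\rho_7|z_7|.
$$
By (8),
$$
1.003\rho_1>1,\qquad0.3413\rho_3<\tfrac13,\qquad0.2139\rho_5>\tfrac15,\qquad0.1013\rho_7<0.08925<\tfrac17-\tfrac\theta{18}.
$$
So $\langle G\widetilde L\rangle$ is at least the sum of the first four terms on the right of (7). Since $|G|\le1$ and $\kappa_j\ge0$,
$$
J(G)\le\big\langle G(\widetilde L+\widetilde PH)\big\rangle\le\sum_{j=-11}^{36}\big\langle\kappa_j\,|L_j+P_jH|\big\rangle. \tag{9}
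$$

*A pointwise majorant.* Let $-11\le j\le12$, and let $a,b$ be real with $2|a|\le0.2081$. We have the identities
$$
\begin{aligned}
L_j+P_j(a+b)&=\phantom{-}L_j+(P_j-Y_j)b+\big(P_ja+Y_jb\big),\\
-L_j-P_j(a+b)&=-L_j-2P_ja-(P_j+Y_j)b+\big(P_ja+Y_jb\big).
\end{aligned}
$$
Here $P_j>0$, so $-2P_ja\le0.2081P_j$. By (C3) and the arithmetic–geometric mean inequality, $xb\le0.15x^2/W_j+\frac53W_jb^2$ for every real $x$. Taking $x=P_j-Y_j$ in the first line and $x=-(P_j+Y_j)$ in the second yields
$$
|L_j+P_j(a+b)|\le\Phi_j+\epsilon_jP_ja+Y_jb+\tfrac53W_jb^2, \tag{10}
$$
with $\epsilon_j=1$.

For $13\le j\le36$ define $\Phi_j=\Phi_{j-24}$ and $\epsilon_j=-1$. A shift by $\pi$ changes the signs of $L$ and $Y$ and preserves $P$ and $W$. Applying (10) at the index $j-24$ to $(-a,-b)$ therefore proves (10) for these $j$ as well.

Now take $a=H_1(\phi)$ and $b=H_2(\phi)$, as Lemma B.3(1) permits, and insert (10) into (9). With $U=\sum_j\epsilon_jP_j\kappa_j$, we obtain
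$$
J(G)\le\frac\pi{24}S+\langle UH_1\rangle+\langle\widetilde YH_2\rangle+\frac53\langle\widetilde WH_2^2\rangle. \tag{11}
$$

*The terms containing $H_2$.* The polynomial $\widetilde Y$ has degree at most $7$, so $\langle\widetilde YH_2\rangle=0$. Lemma B.3(2) applies to $\widetilde W$ and bounds the last term of (11) by $\frac{5\pi}6\cdot0.01994<0.05221$.

*The term containing $H_1$.* Let $m\in\{9,13,17\}$. We have $\langle\kappa_je_m\rangle=\frac\pi{48}\rho_me_m(\phi_j)$ and $e_m(\phi+\pi)=-e_m(\phi)$. Hence
$$
|\langle Ue_m\rangle|\le\frac\pi{24}\Big|\sum_{j=-11}^{12}P_je^{im\phi_j}\Big|.
$$
For odd $k$, summing a geometric series gives $\sum_{|j|\le11}e^{ik\phi_j}=\sin(k\pi/2)\cot(k\pi/48)$. The sum above therefore equals
$$
\cot\frac{m\pi}{48}-0.4875\Big(\cot\frac{(m-2)\pi}{48}+\cot\frac{(m+2)\pi}{48}\Big)+0.025\,i.
$$
For $m=9,13,17$ its real part is, to four decimals, $-0.0478$, $-0.0046$ and $0.0019$. In each case its modulus is below $0.055$. Thus
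$$
\langle UH_1\rangle\le0.10405\cdot\frac\pi{24}\cdot0.055<0.00075.
$$
Since $0.05221+0.00075<0.053$, inequality (11) implies (6). ∎

## Appendix C. Verification of the Five Certificates

**Condition (C1).** The largest $|\gamma_3|^2$ in Table 1 is $0.116456<0.3413^2$. The largest $|\gamma_7|^2$ is $0.010244<0.1013^2$.

**Condition (C2).** A sinusoid $|\gamma|\cos(\Theta-\arg\gamma)$ that is positive at both ends of an arc shorter than $\pi$ is positive and concave on that arc. It is therefore enough to check the endpoints.

- For certificates 1 and 5, the smaller endpoint value is $0.222\cos15^\circ>0.2144$.
- For certificates 2 and 4, the endpoint values are $0.184\cos15^\circ+0.141\sin15^\circ>0.2142$ and $0.184\cos60^\circ+0.141\sin60^\circ>0.2141$.
- For certificate 3, both endpoint values are $0.247\sin60^\circ>0.2139$.

**Condition (C3).** The smallest nodal values of $W$ in the five certificates are, to three decimals, $0.222$, $0.154$, $0.305$, $0.150$ and $0.150$.

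**The values.** Table 3 gives an integer upper bound for each $1000\,\Phi_j$. The entries come from substituting Table 1 into (5), which involves only sines and cosines of multiples of $7.5^\circ$.

For example, certificate 1 at $j=6$ has $P_6=W_6=1$, $L_6=0.541/\sqrt2$ and $Y_6=1.28/\sqrt2$. The two expressions in (5) are $0.38389\ldots$ and $0.36996\ldots$, which gives the entry $384$.

**Table 3.** Upper bounds for $1000\,\Phi_j$.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---:|---:|---:|---:|---:|---:|
| −11 | 56 | 29 | 17 | 12 | 16 |
| −10 | 136 | 117 | 64 | 23 | 26 |
| −9 | 236 | 247 | 171 | 79 | 52 |
| −8 | 323 | 383 | 340 | 228 | 154 |
| −7 | 368 | 472 | 522 | 463 | 365 |
| −6 | 384 | 494 | 652 | 722 | 661 |
| −5 | 434 | 482 | 690 | 915 | 957 |
| −4 | 591 | 523 | 662 | 979 | 1149 |
| −3 | 880 | 692 | 651 | 924 | 1178 |
| −2 | 1242 | 997 | 749 | 838 | 1072 |
| −1 | 1548 | 1351 | 985 | 829 | 933 |
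| 0 | 1668 | 1610 | 1295 | 950 | 871 |
| 1 | 1548 | 1656 | 1547 | 1160 | 933 |
| 2 | 1242 | 1464 | 1611 | 1344 | 1072 |
| 3 | 880 | 1117 | 1436 | 1380 | 1178 |
| 4 | 591 | 750 | 1082 | 1218 | 1149 |
| 5 | 434 | 472 | 684 | 904 | 957 |
| 6 | 384 | 321 | 368 | 548 | 661 |
| 7 | 368 | 260 | 186 | 263 | 365 |
| 8 | 323 | 226 | 113 | 105 | 154 |
| 9 | 236 | 178 | 83 | 54 | 52 |
| 10 | 136 | 117 | 52 | 48 | 26 |
| 11 | 56 | 63 | 26 | 26 | 16 |
| 12 | 6 | 22 | 7 | 10 | 6 |
| **Sum** | **14070** | **14043** | **13993** | **14022** | **14003** |

Every certificate therefore has $S\le14.07$, which is the bound used in Theorem 4.1.
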